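\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Zp}{\mathcal{Z}(p)}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Surf}{Surf}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Real}{Re}
\newcommand{\opt}{\mathrm{opt}}

\title{Sharp $O(k)$ surface-area bound and agnostic learning of polynomial threshold functions under log-smooth distributions}
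\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the zero set of a polynomial of degree $k$ has surface area at most $k\sqrt{\beta/(2\pi)}$ under every probability density $e^{-V}$ on $\R^d$ with $\nabla^2V\preceq\beta I$. This extends Kane's Gaussian theorem, with its optimal constant, to distributions that need be neither product nor log-concave. The bound is the limiting case of a dimension-free estimate for the mass of tubes around algebraic hypersurfaces. The proof follows the expected number of zeros on a random complex disc along the heat flow, and shows that its growth is controlled by a posterior covariance.

As a consequence, polynomial threshold functions of degree $k$ are agnostically learnable to error $\opt+\epsilon$ in time $d^{O(\kappa k^2\log(1/\epsilon)/\epsilon^2)}$ under every unknown strongly log-concave marginal with condition number $\kappa$. For bounded $\kappa$ the exponent matches the statistical query lower bound up to the logarithm. The result extends to non-convex and non-smooth Lipschitz perturbations of the potential.
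\end{abstract}

\section{Introduction}
Learning a classifier from arbitrarily corrupted labels is a basic task of learning theory. In the agnostic model \citep{KSS94} nothing is assumed about the labels, and the learner must come within $\epsilon$ of the error $\opt$ of the best concept in a given class. Efficient algorithms for this task rely on assumptions about the distribution of the inputs. The main algorithm is $L^1$ polynomial regression \citep{KKMS08}, whose running time under Gaussian inputs is governed by the surface area of the decision boundary \citep{KOS08}.

Polynomial threshold functions (PTFs), that is, functions $\sign p(x)$ with $\deg p\le k$, are the standard nonlinear extension of halfspaces. Their Gaussian theory is nearly complete. \citet{Kane11} proved the Gaussian analogue of a conjecture of \citet{GL94}: the surface area of a PTF is at most $k/\sqrt{2\pi}$ in every dimension. This leads to an agnostic learner with running time $d^{\widetilde O(k^2/\epsilon^2)}$ \citep{PSW26}, and statistical query algorithms need $d^{\Omega(k^2/\epsilon^2)}$ \citep{DKPZ21}.

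Much less is known for dependent, non-Gaussian inputs. The known $\opt+\epsilon$ guarantees for threshold functions under log-concave marginals concern concepts that depend on few linear forms. To our knowledge, no polynomial-time guarantee was available for general cubic PTFs, even for constant $\epsilon$ and potentials with $I\preceq\nabla^2V\preceq2I$. The difficulty is to bound the mass near the decision boundary. Kane's proof counts sign changes on the ellipse $G\cos\tau+G'\sin\tau$, every point of which has the Gaussian law. A general distribution comes with no such family of algebraic curves. Transporting it to a Gaussian does not help, because the image of an algebraic set is no longer algebraic.

\textbf{Our main contribution} is a sharp, dimension-free bound on this mass that needs only an upper bound on the Hessian of the potential. We add complex Gaussian noise of variance $t$ to the input and count the zeros of $p$ on the complex disc spanned by the noise. The count never exceeds $k$. We show that its expectation grows with $t$ at a rate given by the covariance of the input conditioned on the noisy observation. It must therefore be small when $t$ is small. Combined with polynomial approximation for strongly log-concave measures, this gives the Gaussian running time for all well-conditioned log-concave marginals.

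\subsection{Related work}
\underline{Surface area and tubes}
The classical estimates for tubes around real algebraic sets \citep{Wongkew93,BCL08,Lotz15} depend on the ambient dimension. For Gaussian inputs, dimension-free estimates with a higher power of $k$ can be deduced from bounds on the derivatives of $p$ relative to $|p|$ \citep{Kane14,KM22}, which again use rotations. The inequality of \citet{CW01} holds for all log-concave measures. It controls sublevel sets of $|p|$ instead of distances, and its exponent $1/k$ leads to losses of the form $(k/\epsilon)^{O(k)}$.

\noindent\underline{Heat flow and monotonicity formulas}
Integrating Hessian bounds along the heat flow is the standard route to Lipschitz transport maps \citep{KimMilman12,MS23,FMS24,BP25}. We integrate the same kind of bound, but apply it to a count of zeros. This count is a Gaussian version of the density ratio of \citet{Lelong57}. Its monotonicity at a fixed centre is of the type found by \citet{Huisken90}, and \citet{Hamilton93} showed how the Hessian of the logarithm of a general heat solution enters such formulas. Our pointwise lower bound, Lemma~\ref{lem:harnack}, is a version of the moving-centre monotonicity of \citet{Zhu18}; see also \citet{Klartag18} for lower bounds on Gaussian tubes around complex varieties.

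\noindent\underline{Learning bounds}
\citet{KKM13} learn functions of a constant number of halfspaces under log-concave marginals. \citet{CKKMS24} treat concepts of low intrinsic dimension under smoothed sub-Gaussian marginals, and \citet{HY22} treat PTFs under product distributions. \citet{DKS18} learn PTFs under log-concave marginals with known moments, but with an error that is a fractional power of the noise rate. On the approximation side, \citet{Bizeul27} recently proved that Lipschitz functions are approximated by polynomials at the Gaussian rate under every strongly log-concave measure, which is the hypothesis of the regression bounds of \citet{BK25}. Such a theorem applies to a Boolean concept once the mass near its boundary is controlled, and we supply this control for PTFs. Table~\ref{tab:compare} compares the resulting running times.

\begin{table}[ht]
\caption{Agnostic learning to error $\opt+\epsilon$ in time $d^{m}$.}
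\label{tab:compare}
\begin{center}\small
\begin{tabular}{llll}
\bf Marginal & \bf Concepts & \bf Exponent $m$ & \bf Result\\ \hline
Gaussian & degree-$k$ PTFs & $O(k^2/\epsilon^4)$ & \citet{Kane11}\\
Gaussian & degree-$k$ PTFs & $O(k^2\log(1/\epsilon)/\epsilon^2)$ & \citet{PSW26}\\
product & degree-$k$ PTFs & exponential in $k$ & \citet{HY22}\\
log-concave & functions of $r$ halfspaces & $O_{r,\epsilon}(1)$ & \citet{KKM13}\\
smoothed sub-Gaussian & PTFs of $r$ linear forms & $\mathrm{poly}(rk/\epsilon)$ & \citet{CKKMS24}\\
$I\preceq\nabla^2V\preceq\kappa I$ & degree-$k$ PTFs & $O(\kappa k^2\log(1/\epsilon)/\epsilon^2)$ & This work, Thm.~\ref{thm:learn}
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We show that a lower bound on the posterior covariances of a measure controls its mass near every algebraic hypersurface. The estimate is linear in the degree and independent of the dimension (Theorem~\ref{thm:general}).
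\item For densities $e^{-V}$ with $\nabla^2V\preceq\beta I$, we obtain the optimal surface-area bound $k\sqrt{\beta/(2\pi)}$. We also bound the mass of a tube of any width $\delta$ by $\sqrt{e\beta}\,k\delta$ (Theorem~\ref{thm:smooth}). We are not aware of the latter bound even for Gaussian measures.
\item We prove that polynomial regression agnostically learns PTFs, and Boolean combinations of them, under unknown well-conditioned log-concave marginals and their log-Lipschitz perturbations. The exponent is nearly optimal in $k$ and $\epsilon$ (Theorem~\ref{thm:learn}).
\end{itemize}

\section{Learning model}
Let $\mathcal D$ be a distribution on $\R^d\times\{\pm1\}$ with first marginal $\mu$. For a class $\mathcal C$ of Boolean functions, put
\[
\opt=\inf_{f\in\mathcal C}\PP_{(x,b)\sim\mathcal D}\big(f(x)\ne b\big).
\]
An agnostic learner receives independent samples from $\mathcal D$ and must output a hypothesis with error at most $\opt+\epsilon$. We work with a class somewhat larger than that of PTFs.

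\begin{definition}[Concepts with algebraic boundary]
For $k\ge1$, the class $\mathcal C_k$ consists of the Borel functions $f:\R^d\to\{\pm1\}$ that are locally constant on $\{p\ne0\}$ for some nonzero real polynomial $p$ of degree at most $k$.
\end{definition}
Taking products of polynomials shows that $\mathcal C_k$ contains every Boolean function of several PTFs whose degrees sum to at most $k$.

\paragraph{Heat flow and posteriors}
Let $X\sim\mu$, and let $G,G'$ be standard Gaussian vectors in $\R^d$, all three independent. For $t>0$, the conditional law of $X$ given that $Y_t=X+\sqrt t\,G$ equals $y$ is
\begin{equation}\label{eq:posterior}
\mu_{t,y}(dx)\propto\exp\Big(-\frac{|x-y|^2}{2t}\Big)\,\mu(dx).
\end{equation}
This measure has moments of all orders, whatever the tails of $\mu$. We write $\zeta=G+iG'\in\CC^d$.

\paragraph{General notations}
The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Hilbert--Schmidt norm of a tensor. We write $\gamma$ for the standard Gaussian measure and $\mathcal P_m$ for the real polynomials of degree at most $m$. For a polynomial $p$, the set $\Zp\subset\CC^d$ is its \emph{complex} zero set. The distance to the empty set is $+\infty$. The surface area of a closed set $S\subset\R^d$ is its lower Minkowski content
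\[
\Surf_\mu(S)=\liminf_{\delta\downarrow0}\frac{\mu\{x:\dist(x,S)\le\delta\}}{2\delta}.
\]
The letter $C$ denotes an absolute constant.

\section{Main results}
We first state a tube estimate for general measures in terms of their posteriors. We then verify its hypothesis for log-smooth densities, and finally derive the learning guarantees.

\subsection{Posterior covariance bounds imply tube bounds}
\begin{assumption}[Posterior covariance]\label{ass:cov}
There is a continuous function $\lambda:(0,\infty)\to[0,\infty)$ such that $\Cov(\mu_{t,y})\succeq\lambda(t)I$ for all $t>0$ and $y\in\R^d$. We denote
\[
\Psi(t)=\exp\Big(-\int_t^\infty\frac{\lambda(r)}{2r^2}\,dr\Big).
\]
\end{assumption}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:cov}, every nonzero real or complex polynomial $p$ of degree at most $k$ satisfies
\begin{equation}\label{eq:main}
\E\exp\Big(-\frac{\dist(X,\Zp)^2}{2t}\Big)\le k\,\Psi(t),\qquad t>0.
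\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:general}. It studies a regularized version of
\[
\theta(x,t)=\E\,\#\{z\in\CC:\ |z|<\sqrt t,\ p(x+z\zeta)=0\}\le k.
\]
If $H$ is the complex Hessian of $\log|p|$ at $x+\sqrt t\zeta$, then $\theta$ is expressed through $\Tr H$, while $\partial_t\theta$ is expressed through $H(\zeta,\zeta)$. When $x=X$ is random, the vector $\zeta$ keeps some variance in every direction after we condition on $X+\sqrt t\zeta$. Since $H$ is positive semidefinite, the second expression then dominates a multiple of the first, and Gr\"onwall's inequality applies.

\begin{corollary}[Tubes and surface area]\label{cor:tube}
Suppose in addition that $\Psi(t)\le\Lambda\sqrt t$ for all $t>0$. Then, for every $\delta>0$,
\[
\PP\big(\dist(X,\Zp)\le\delta\big)\le\sqrt e\,k\Lambda\delta,
\qquad
\Surf_\mu\big(\Zp\cap\R^d\big)\le\frac{k\Lambda}{\sqrt{2\pi}}.
\]
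\end{corollary}
The proof is in Appendix~\ref{app:tube}.

\begin{remark}[Relation to the heat-flow map]
Let $\rho_t$ be the density of $Y_t$. The velocity field $-\frac12\nabla\log\rho_t$ transports these densities, and its Jacobian at $y$ is $I/(2t)-\Cov(\mu_{t,y})/(2t^2)$. Its flow from time $t$ to time $T$, divided by $\sqrt T$, therefore has a Gr\"onwall Lipschitz bound that tends to $\Psi(t)/\sqrt t$ as $T\to\infty$. Thus $\Lambda$ is the usual Lipschitz bound for the heat-flow map from $\mu$ to $\gamma$. Corollary~\ref{cor:tube} gives the surface area that Kane's theorem would give if this map preserved algebraic hypersurfaces and their degrees.
\end{remark}

\subsection{Analysis under the log-smoothness assumption}
\begin{assumption}[Log-smoothness up to a Lipschitz term]\label{ass:smooth}
The measure $\mu$ has a density proportional to $e^{-V-h}$, where $V\in C^2(\R^d)$ satisfies $\nabla^2V\preceq\beta I$, the function $h$ is $L$-Lipschitz, and $\beta,L\ge0$ are not both zero.
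\end{assumption}
No lower bound on $\nabla^2V$ is imposed. With $L=0$, the assumption already covers every $C^2$ potential with a $\beta$-Lipschitz gradient, however multimodal or heavy-tailed the density is.

\begin{lemma}[Posterior covariance]\label{lem:cr}
Assumption~\ref{ass:smooth} implies Assumption~\ref{ass:cov} with
\[
\lambda(t)=\big(\sqrt{\beta+1/t}+L\big)^{-2}.
\]
For this choice, $\Psi(t)\le e(\sqrt\beta+L)\sqrt t$. If $L=0$, then $\Psi(t)=\sqrt{\beta t/(1+\beta t)}$.
\end{lemma}
This is a Cram\'er--Rao estimate, proved in Appendix~\ref{app:cr}. Inserting it into Theorem~\ref{thm:general} and Corollary~\ref{cor:tube} gives our main geometric result.

\begin{theorem}[Sharp surface-area bound]\label{thm:smooth}
Let $\mu=e^{-V}dx$ be a probability measure with $V\in C^2(\R^d)$ and $\nabla^2V\preceq\beta I$, $\beta>0$. For every nonzero polynomial $p$ of degree at most $k$ and all $t,\delta>0$,
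\begin{align}
\E\exp\Big(-\frac{\dist(X,\Zp)^2}{2t}\Big)&\le k\sqrt{\frac{\beta t}{1+\beta t}},\label{eq:s1}\\
\PP\big(\dist(X,\Zp)\le\delta\big)&\le\sqrt{e\beta}\,k\delta,\label{eq:s2}\\
\Surf_\mu\big(\Zp\cap\R^d\big)&\le k\sqrt{\frac{\beta}{2\pi}}.\label{eq:s3}
\end{align}
Under Assumption~\ref{ass:smooth}, the bounds \eqref{eq:s2} and \eqref{eq:s3} hold with $\sqrt\beta$ replaced by $e(\sqrt\beta+L)$.
\end{theorem}

For $\mu=\mathcal N(0,I/\beta)$ and $p=x_1$, inequality \eqref{eq:s1} is an equality for every $t$. For the same measure, $k$ distinct parallel hyperplanes approaching the origin show that \eqref{eq:s3} is optimal for every $k$ and $d$.

Assumption~\ref{ass:cov} passes to products with the same $\lambda$. For example, Corollary~\ref{cor:tube} holds with $\Lambda=e$ for the density proportional to $e^{-\sum_i|x_i|}$, although this potential has Lipschitz constant $\sqrt d$.

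\begin{remark}[Strong log-concavity alone is not enough]\label{rem:ball}
Let $d\ge4$, and let $\mu$ be $\gamma$ conditioned on the ball of radius $\sqrt d/2$. The logarithmic derivative of its radial density is $(d-1)/r-r\ge\sqrt d$. Hence the $\delta$-tube around the quadric $\{|x|^2=d/4\}$ has mass at least $1-e^{-\sqrt d\,\delta}$. The upper Hessian bound therefore cannot be replaced by a lower one.
\end{remark}

\subsection{Main learning theorems}
To approximate by polynomials we also need control of the tails.

\begin{assumption}[Strong log-concavity up to a Lipschitz term]\label{ass:convex}
The measure $\mu$ has a density proportional to $e^{-V-h}$, where $V\in C^2(\R^d)$ satisfies $\nabla^2V\succeq\alpha I$ with $\alpha>0$, and $h$ is $L$-Lipschitz.
\end{assumption}

\begin{proposition}[Tubes imply low-degree approximation]\label{prop:approx}
Let Assumption~\ref{ass:convex} hold and let $\Gamma\ge\sqrt\alpha+L$. Let $S\subset\R^d$ be a closed set such that $\mu\{\dist(\cdot,S)\le\delta\}\le\Gamma\delta$ for all $\delta>0$. Let $f:\R^d\to\{\pm1\}$ be Borel and locally constant outside $S$. For every $\epsilon\in(0,1/2)$ there is $q\in\mathcal P_m$ with $\|f-q\|_{L^1(\mu)}\le\epsilon$ and
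\[
m\le C\,\frac{\Gamma^2}{\alpha\epsilon^2}\Big(\frac{L^2}{\alpha}+\log\frac1\epsilon\Big).
\]
\end{proposition}
The proof is in Appendix~\ref{app:approx}. As in the Gaussian argument of \citet{PSW26}, we first smooth $f$ and then approximate the smoothed function. For the second step we use a higher-order form of the inequality of \citet{Bizeul27}, which we prove in Appendix~\ref{app:jackson} for completeness.

\begin{theorem}[Agnostic learning of PTFs]\label{thm:learn}
Suppose that the marginal $\mu$ of $\mathcal D$ has a density proportional to $e^{-V-h}$, where $V\in C^2(\R^d)$, $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$, and $h$ is $L$-Lipschitz. For $\epsilon,\rho\in(0,1/2)$, let
\[
m=\Big\lceil C\,\frac{\beta+L^2}{\alpha}\cdot\frac{k^2}{\epsilon^2}\Big(\frac{L^2}{\alpha}+\log\frac1\epsilon\Big)\Big\rceil.
\]
Every $f\in\mathcal C_k$ is within $\epsilon$ of $\mathcal P_m$ in $L^1(\mu)$. Consequently, $L^1$ polynomial regression agnostically learns $\mathcal C_k$ to error $\opt+\epsilon$, with probability at least $1-\rho$, using $\mathrm{poly}((d+1)^m,\log(1/\rho))$ samples and time. If $L=0$ and $\kappa=\beta/\alpha$, then
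\[
m=O\Big(\frac{\kappa k^2}{\epsilon^2}\log\frac1\epsilon\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:learn}.

The algorithm uses no information about $\mu$ other than the value of $m$. Since $\mathcal C_k$ and $\mathcal P_m$ are affinely invariant, it is enough that the hypothesis hold after some unknown invertible affine change of variables. A non-product example is the potential of a regularized logistic model,
\[
V(x)=\frac{|x|^2}{2}+\sum_{j}\log\big(1+e^{\langle a_j,x\rangle}\big),
\qquad
\kappa\le1+\frac14\Big\|\sum_ja_ja_j^{\top}\Big\|_{\mathrm{op}}.
\]
The standard Gaussian satisfies the hypothesis with $\kappa=1$. By the lower bound of \citet{DKPZ21}, the dependence of the exponent on $k$ and $\epsilon$ is therefore optimal among statistical query algorithms in high dimension, up to the factor $\log(1/\epsilon)$.

\subsection{Learning under a known Lipschitz generator}
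The convexity assumption can be dropped when the learner can invert a Lipschitz generative model of the inputs.

\begin{corollary}\label{cor:latent}
Let Assumption~\ref{ass:cov} hold with $\Psi(t)\le\Lambda\sqrt t$. Suppose that $\mu=\Phi_\#\gamma$ for a $K$-Lipschitz homeomorphism $\Phi$ of $\R^d$ whose inverse the learner can evaluate. Then $L^1$ regression on the latent variable $\Phi^{-1}(x)$, with degree
\[
m=O\big((1+k^2K^2\Lambda^2)\,\epsilon^{-2}\log(1/\epsilon)\big),
\]
agnostically learns $\mathcal C_k$ to error $\opt+\epsilon$.
\end{corollary}
The proof is in Appendix~\ref{app:learn}. Appendix~\ref{app:conclusion} lists the questions that remain open.

\appendix
\section*{Appendix}
\section{Statements of cited results}
The following results are used only for the learning guarantees. The proofs of Theorems~\ref{thm:general} and \ref{thm:smooth} do not depend on them.

\begin{proposition}[{\citealp{KKMS08}, Theorem 5, in its $L^1$ form}]\label{ref:kkms}
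Suppose that every $f\in\mathcal C$ is within $\epsilon$ of $\mathcal P_m$ in $L^1(\mu)$. Then $L^1$ regression of degree $m$, followed by thresholding and repeated with validation, returns a hypothesis of error at most $\opt+\epsilon$ with probability at least $1-\rho$. It uses $\mathrm{poly}((d+1)^m,1/\epsilon,\log(1/\rho))$ samples and time.
\end{proposition}

\begin{proposition}[{\citealp{BP25}, Theorem 1.4}]\label{ref:bp}
Let $\nu=e^{-W-h}dx$ be a probability measure, where $W$ is $a$-strongly convex with $a>0$ and $h$ is $L$-Lipschitz. Then $\nu$ is the image of $\gamma$ under a map with Lipschitz constant at most $a^{-1/2}\exp\big(L^2/(2a)+2L/\sqrt a\big)$.
\end{proposition}

\begin{proposition}[\citealp{Pisier86}]\label{ref:pisier}
Every Lipschitz function $g:\R^d\to\R$ satisfies $\E|g(G)-\E g(G)|\le\sqrt{\pi/2}\;\E|\nabla g(G)|$.
\end{proposition}

\begin{proposition}[{Poincar\'e and concentration inequalities; see \citealp{BGL14}}]\label{ref:be}
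Let $\nu=e^{-U}dx$ be a probability measure with $\nabla^2U\succeq\alpha I$, $\alpha>0$. Then $\Var_\nu(g)\le\alpha^{-1}\int|\nabla g|^2d\nu$ for all $g\in H^1(\nu)$. If $g$ is $L$-Lipschitz with mean zero, then $\int e^{sg}d\nu\le e^{s^2L^2/(2\alpha)}$ for all $s\in\R$.
\end{proposition}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
We may assume that $p$ is not constant. Let $\partial_a$ and $\bar\partial_a$ be the Wirtinger derivatives on $\CC^d$. Fix $\eta>0$ and put
\[
u=\tfrac12\log(|p|^2+\eta),\qquad
H_{ab}=\partial_a\bar\partial_bu=\frac{\eta\,\partial_ap\,\overline{\partial_bp}}{2(|p|^2+\eta)^2},\qquad
H(v,w)=\sum_{a,b}H_{ab}v_a\bar w_b.
\]
The Hermitian form $H$ is positive semidefinite at every point, so $0\le H(v,v)\le|v|^2\Tr H$. The function $u$ and all its derivatives have at most polynomial growth. This justifies the differentiations and Gaussian integrations by parts below.

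For $x\in\CC^d$ and $t>0$, define
\begin{equation}\label{eq:theta}
\theta_\eta(x,t)=4t\,\E\Tr H(x+\sqrt t\zeta).
\end{equation}
The Laplacian on $\CC^d=\R^{2d}$ is $4\sum_b\partial_b\bar\partial_b$. For a smooth function $g$ whose derivatives have polynomial growth, the heat equation therefore reads
\begin{equation}\label{eq:heat}
\partial_t\,\E g(x+\sqrt t\zeta)=2\sum_b\E\,\partial_b\bar\partial_bg(x+\sqrt t\zeta).
\end{equation}
In particular, $\theta_\eta(x,t)=2t\,\partial_t\E u(x+\sqrt t\zeta)$.

\begin{lemma}[Counting formula]\label{lem:count}
Let $\omega\in\CC$ be independent of $\zeta$, with density $\pi^{-1}(1+|w|^2)^{-2}$. Then
\[
\theta_\eta(x,t)=\E\,\#\{z\in\CC:\ |z|<\sqrt t,\ p(x+z\zeta)=\sqrt\eta\,\omega\}.
\]
In particular, $0\le\theta_\eta\le k$.
\end{lemma}
\begin{proof}
Put $r=\sqrt t$ and $q(z)=p(x+z\zeta)$. The vectors $e^{i\phi}\zeta$ and $\zeta$ have the same law. Green's formula on the disc of radius $r$ gives
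\[
\theta_\eta(x,t)
=\E\Big[r\frac{d}{dr}\,\frac1{2\pi}\int_0^{2\pi}u(x+re^{i\phi}\zeta)\,d\phi\Big]
=\E\int_{|z|<r}\frac{\eta\,|q'(z)|^2}{\pi(|q(z)|^2+\eta)^2}\,dA(z),
\]
where $dA$ is area measure. The real Jacobian of $q$ is $|q'|^2$. By the area formula, the last integral equals
\[
\int_\CC\#\{z:|z|<r,\ q(z)=w\}\,\frac{\eta\,dA(w)}{\pi(|w|^2+\eta)^2}.
\]
The weight is the density of $\sqrt\eta\,\omega$, and the count is at most $k$ for almost every $w$.
\end{proof}

\begin{lemma}[Derivative formulas]\label{lem:deriv}
Let $D_v$ denote the real directional derivative in $x$ along $v\in\CC^d$. With $H$ evaluated at $x+\sqrt t\zeta$,
\begin{equation}\label{eq:deriv}
\partial_t\theta_\eta=2\,\E H(\zeta,\zeta),\qquad
D_v\theta_\eta=4\sqrt t\,\Real\E H(v,\zeta).
\end{equation}
\end{lemma}
\begin{proof}
Gaussian integration by parts in $G$ and $G'$ gives
\[
\E[\zeta_ag(\zeta)]=2\,\E\bar\partial_ag(\zeta),\qquad
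\E[\bar\zeta_bg(\zeta)]=2\,\E\partial_bg(\zeta).
\]
Applying these rules in turn, we obtain
\[
\E H(\zeta,\zeta)
=2\,\E\Tr H+2\sqrt t\sum_{a,b}\E[\bar\zeta_b\,\bar\partial_aH_{ab}]
=2\,\E\Tr H+4t\sum_{a,b}\E\,\partial_b\bar\partial_aH_{ab}.
\]
Derivatives of $u$ commute, so $\sum_{a,b}\partial_b\bar\partial_aH_{ab}=\sum_b\partial_b\bar\partial_b\Tr H$. By \eqref{eq:heat}, the right-hand side above is $2\,\E\Tr H+2t\,\partial_t\E\Tr H=\frac12\partial_t\theta_\eta$.

Similarly, $\sum_b\partial_bH_{ab}=\partial_a\Tr H$, and hence
\[
\E H(v,\zeta)=2\sqrt t\sum_av_a\,\E\,\partial_a\Tr H.
\]
For a real function $g$ we have $D_vg=2\Real\sum_av_a\partial_ag$. Applying this to $g=4t\Tr H$ gives the second identity.
\end{proof}

\begin{lemma}[A nearby zero is counted]\label{lem:harnack}
For every $x\in\CC^d$ and $T>0$,
\[
\liminf_{\eta\downarrow0}\theta_\eta(x,T)\ge\exp\Big(-\frac{\dist(x,\Zp)^2}{2T}\Big).
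\]
\end{lemma}
\begin{proof}
Let $z_0\in\Zp$ be a nearest point to $x$, and put $v=(x-z_0)/T$. By \eqref{eq:deriv} and completion of the square,
\begin{align*}
\frac{d}{dt}\theta_\eta(z_0+tv,t)
&=2\,\E H(\zeta+\sqrt t\,v,\zeta+\sqrt t\,v)-2t\,\E H(v,v)\\
&\ge-2t|v|^2\,\E\Tr H=-\frac{|v|^2}{2}\,\theta_\eta(z_0+tv,t).
\end{align*}
Consequently, for $0<t<T$,
\begin{equation}\label{eq:moving}
\theta_\eta(x,T)\ge e^{-|x-z_0|^2/(2T)}\,\theta_\eta(z_0+tv,t).
\end{equation}

Now take $t=\eta^{1/(k+1)}$ and let $\eta\downarrow0$. Let $p_j$ be the lowest nonzero homogeneous part of $p(z_0+\cdot)$. Its degree satisfies $1\le j\le k$, so $\sqrt\eta\,t^{-j/2}\to0$. Hence
\[
t^{-j/2}\big(p(z_0+tv+\sqrt t\,z\zeta)-\sqrt\eta\,\omega\big)\longrightarrow p_j(\zeta)\,z^j
\]
locally uniformly in $z\in\CC$. Almost surely $p_j(\zeta)\ne0$, and then Hurwitz's theorem shows that the left-hand side has a zero in $\{|z|<1\}$ for all sufficiently small $\eta$. Lemma~\ref{lem:count} and Fatou's lemma give $\liminf_{\eta\downarrow0}\theta_\eta(z_0+tv,t)\ge1$. Together with \eqref{eq:moving}, this proves the claim.
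\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\Theta(t)=\E\,\theta_\eta(X,t)\in[0,k]$ and $\xi_t=X+\sqrt t\zeta=Y_t+i\sqrt t\,G'$. Write $H_\xi$ for the form $H$ at the point $\xi$. The integrands in \eqref{eq:theta} and in the first identity of \eqref{eq:deriv} are nonnegative. Tonelli's theorem therefore gives, for $0<t<T$,
\begin{equation}\label{eq:Theta}
\Theta(t)=4t\,\E\Tr H_{\xi_t},\qquad
\Theta(T)-\Theta(t)=\int_t^T\frac2r\,\E H_{\xi_r}(\xi_r-X,\xi_r-X)\,dr.
\end{equation}
Since $\Theta$ is bounded, the integral is finite and $\Theta$ is locally absolutely continuous.

The vector $G'$ is independent of $(X,G)$, so the conditional law of $X$ given $\xi_r$ is $\mu_{r,Y_r}$. Denote its mean by $\bar x$ and its covariance by $\Sigma$. The form $H_{\xi_r}$ is determined by $\xi_r$, and hence
\begin{align*}
\E\big[H_{\xi_r}(\xi_r-X,\xi_r-X)\,\big|\,\xi_r\big]
&=H_{\xi_r}(\xi_r-\bar x,\xi_r-\bar x)+\Tr(H_{\xi_r}\Sigma)\\
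&\ge\lambda(r)\Tr H_{\xi_r}.
\end{align*}
The inequality holds because both $H_{\xi_r}$ and $\Sigma-\lambda(r)I$ are positive semidefinite. Substituting it into \eqref{eq:Theta} yields
\[
\Theta'(r)\ge\frac{\lambda(r)}{2r^2}\,\Theta(r)\qquad\text{for almost every }r>0.
\]
By Gr\"onwall's inequality and the bound $\Theta(T)\le k$,
\[
\Theta(t)\le k\exp\Big(-\int_t^T\frac{\lambda(r)}{2r^2}\,dr\Big).
\]
Letting $T\to\infty$ gives $\E\,\theta_\eta(X,t)\le k\Psi(t)$ for every $\eta>0$. Finally, let $\eta\downarrow0$ along a sequence. Fatou's lemma and Lemma~\ref{lem:harnack} give \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tube}}\label{app:tube}
\begin{proof}
Write $D=\dist(X,\Zp)$. With $t=\delta^2$, inequality \eqref{eq:main} gives $e^{-1/2}\PP(D\le\delta)\le k\Lambda\delta$, which is the first claim. For the second, note that
\[
k\Lambda\ge\frac1{\sqrt t}\,\E e^{-D^2/(2t)}
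=\int_0^\infty\frac{\PP(D\le r\sqrt t)}{2r\sqrt t}\;2r^2e^{-r^2/2}\,dr.
\]
We have $D\le\dist(X,\Zp\cap\R^d)$ and $\int_0^\infty2r^2e^{-r^2/2}dr=\sqrt{2\pi}$. Let $t\downarrow0$ and apply Fatou's lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cr}}\label{app:cr}
\begin{proof}
By \eqref{eq:posterior}, the posterior is $\nu=e^{-W}dx$ with $W=U+h$, where $U\in C^2$ and $\nabla^2U\preceq bI$ for $b=\beta+1/t$. Fix a real unit vector $v$. Choose smooth compactly supported cutoffs $0\le\chi_n\uparrow1$ with $\delta_n=\sup|\nabla\chi_n|\to0$, and put
\[
J_n=\int\chi_n^2(\partial_vW)^2\,d\nu<\infty.
\]
Write one factor $\partial_vW$ as $\partial_vU+\partial_vh$ and integrate the first part by parts. This gives
\[
J_n=\int\partial_v(\chi_n^2\,\partial_vU)\,d\nu+\int\chi_n^2\,\partial_vh\,\partial_vW\,d\nu
\le b+2\delta_n(\sqrt{J_n}+L)+L\sqrt{J_n}.
\]
Thus $J_n$ is bounded, and $J=\int(\partial_vW)^2d\nu$ satisfies $J\le b+L\sqrt J$. It follows that $\sqrt J\le\sqrt b+L$.

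Let $g(x)=\langle v,x\rangle-\int\langle v,\cdot\rangle\,d\nu$. Passing to the limit in $\int\partial_v(\chi_ng)\,d\nu=\int\chi_ng\,\partial_vW\,d\nu$ gives $1=\int g\,\partial_vW\,d\nu$. By the Cauchy--Schwarz inequality, $\int g^2d\nu\ge1/J\ge\lambda(t)$, as required.

If $L=0$, then
\[
\int_t^\infty\frac{\lambda(r)}{2r^2}\,dr=\int_t^\infty\frac{dr}{2r(1+\beta r)}=\frac12\log\frac{1+\beta t}{\beta t}.
\]
In general, put $B=\sqrt\beta+L$ and $a=B\sqrt t$. Then $\lambda(r)\ge r(1+B\sqrt r)^{-2}$, and the substitution $y=B\sqrt r$ gives
\[
\int_t^\infty\frac{\lambda(r)}{2r^2}\,dr\ge\int_a^\infty\frac{dy}{y(1+y)^2}
=\log\frac{1+a}{a}-\frac1{1+a}\ge\log\frac1a-1.
\]
Hence $\Psi(t)\le eB\sqrt t$.
\end{proof}

\subsection{A higher-order approximation inequality}\label{app:jackson}
The case $n=1$ of the next lemma is the Gaussian-rate inequality of \citet{Bizeul27}, and we do not count the lemma among our contributions. The proof integrates symmetric tensor fields repeatedly. Such fields, with symmetric gradient, are also central in \citet{BalKas26}, and we follow their term \emph{compatible}.

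\begin{lemma}\label{lem:jackson}
Let $\nu=e^{-U}dx$ be a probability measure with $U\in C^2(\R^d)$ and $\nabla^2U\succeq\alpha I$, $\alpha>0$. Let $F$ be smooth, with all derivatives of polynomial growth. For $1\le n\le m+1$,
\[
\inf_{q\in\mathcal P_m}\|F-q\|_{L^2(\nu)}^2\le\frac{(m+1-n)!}{(m+1)!\,\alpha^n}\int|\nabla^nF|^2\,d\nu.
\]
\end{lemma}
\begin{proof}
By dilation we may take $\alpha=1$. In this proof, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$, and a dot denotes the pointwise inner product. Let $\Sym^j$ be the space of symmetric $j$-tensors. A field $g\in H^1(\nu;\Sym^j)$ is compatible if $\nabla g$ takes values in $\Sym^{j+1}$.

\medskip\noindent\textbf{Step 1: an algebraic inequality.}
Let $M$ be a $(j+2)$-tensor that is symmetric in its first two indices and in its last $j$ indices. Let $P$ symmetrize the last $j+1$ indices, let $\sigma$ exchange the first two, and put $N=(I-P)M$. We claim that for every $\tau\ge0$,
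\begin{equation}\label{eq:algebra}
(M+\tau N)\cdot\sigma(M+\tau N)\ge|M|^2.
\end{equation}
The left-hand side equals $|M|^2+2\tau|N|^2+\tau^2N\cdot\sigma N$, so it suffices to show that $N\cdot\sigma N\ge0$. If $j=0$, then $N=0$.

For $j\ge1$ and a permutation $\pi$ of the index positions, write $c(\pi)=N\cdot\pi N=c(\pi^{-1})$. Antisymmetrization in positions $1,2,3$ annihilates both $M$ and $PM$, and hence $N$. Therefore
\[
|N|^2-c(12)-c(13)-c(23)+2c(123)=0.
\]
Since $N$ is symmetric in its last $j$ indices, the identity $PN=0$ reads $N+\sum_{l=3}^{j+2}(2\,l)N=0$. Pairing it with $N$ gives $c(23)=-|N|^2/j$. Pairing it with $\sigma N$ gives $c(123)=-c(12)/j$. Consequently
\[
(1+2/j)\,c(12)=(1+1/j)|N|^2-c(13)\ge0,
\]
because $c(13)\le|N|^2$. This proves \eqref{eq:algebra}.

\medskip\noindent\textbf{Step 2: one integration.}
Let $r\in L^2(\nu;\Sym^j)$ have mean zero. We construct a compatible $w\in H^1(\nu;\Sym^{j+1})$ such that
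\begin{equation}\label{eq:onestep}
\|w\|^2+\|\nabla w\|^2\le\|r\|^2,\qquad
\langle r,g\rangle=\langle w,\nabla g\rangle\quad\text{for all compatible }g\in H^1(\nu;\Sym^j).
\end{equation}
On $\R^d\otimes\Sym^j$, let $A=I+\tau(I-P)$. The Poincar\'e inequality and the Lax--Milgram theorem provide $v\in H^1(\nu;\Sym^j)$ with $\langle A\nabla v,\nabla g\rangle=\langle r,g\rangle$ for all $g\in H^1(\nu;\Sym^j)$. This is a strongly elliptic system with locally Lipschitz coefficients, so $v\in H^2_{\mathrm{loc}}$. The field $\Xi=A\nabla v$ satisfies $\nabla^*\Xi=r$, where $\nabla^*=-\mathrm{div}+\nabla U\cdot{}$ acts on the first index.

For a compactly supported $H^1$ vector field $Q$, two integrations by parts give the Bochner identity
\[
\int(\nabla^*Q)^2d\nu=\int\Big(\sum_{a,b}\frac{\partial Q_b}{\partial x_a}\frac{\partial Q_a}{\partial x_b}+Q\cdot\nabla^2U\,Q\Big)d\nu.
\]
Apply it to $\chi_l\Xi$, with cutoffs as in Appendix~\ref{app:cr}, and sum over the last $j$ indices. With $M=\nabla^2v$ we have $\nabla\Xi=M+\tau N$ and $|\nabla\Xi|\le(1+\tau)|M|$. Put $\varepsilon_l=\|\Xi\|\sup|\nabla\chi_l|$, which tends to zero. By \eqref{eq:algebra},
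\[
(\|r\|+\varepsilon_l)^2\ge\|\chi_l\Xi\|^2+\|\chi_lM\|^2-2(1+\tau)\varepsilon_l\|\chi_lM\|-\varepsilon_l^2.
\]
Thus $\|\chi_lM\|$ is bounded, and in the limit $l\to\infty$,
\[
\|r\|^2\ge\|P\nabla v\|^2+(1+\tau)^2\|(I-P)\nabla v\|^2+\|\nabla^2v\|^2.
\]
Along a sequence $\tau\to\infty$, the fields $\nabla v$ converge weakly in $H^1(\nu)$ to a field $w$ that satisfies the norm bound in \eqref{eq:onestep} and $(I-P)w=0$. The tensor $\nabla w$ is symmetric in its first two indices and in its last $j+1$ indices, so $w$ is compatible. For compatible $g$ we have $A\nabla g=\nabla g$, and hence $\langle r,g\rangle=\langle\nabla v,\nabla g\rangle\to\langle w,\nabla g\rangle$. This proves \eqref{eq:onestep}.

\medskip\noindent\textbf{Step 3: iteration.}
Let $w_0$ be $F$ minus its orthogonal projection onto $\mathcal P_m$. Suppose that $j\le m$ and that $w_j$ has been constructed with
\[
\langle w_0,g\rangle=\langle w_j,\nabla^jg\rangle
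\]
for every smooth $g$ whose derivatives have polynomial growth. Taking for $g$ an arbitrary homogeneous polynomial of degree $j$ shows that $w_j$ has mean zero. Step 2 then produces $w_{j+1}$, which satisfies the same identity at order $j+1$. In this way we obtain $w_1,\dots,w_{m+1}$.

Put $a_j=\|w_j\|^2$. By \eqref{eq:onestep}, $a_{m+1}\le a_m$, and for $1\le j\le m$,
\[
a_j^2=\langle w_{j+1},\nabla w_j\rangle^2\le a_{j+1}(a_{j-1}-a_j).
\]
If $a_{j+1}\le a_j/(m+1-j)$, this implies $a_j\le a_{j-1}/(m+2-j)$. Downward induction from $j=m$ therefore gives $a_n\le a_0\,(m+1-n)!/(m+1)!$. Finally,
\[
a_0=\langle w_0,F\rangle=\langle w_n,\nabla^nF\rangle\le\sqrt{a_n}\,\|\nabla^nF\|,
\]
which yields the stated bound on $a_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:approx}
\begin{proof}
If $S$ is empty, then $f$ is constant and there is nothing to prove. Otherwise put $s=(\epsilon/(32\Gamma))^2$. Since $\Gamma\ge\sqrt\alpha+L$, we have $L\sqrt s\le1$ and $\alpha s\le1$.

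\medskip\noindent\textbf{Step 1: smoothing.}
The potential of $\mu_{s,y}$ is the sum of a $(1/s)$-strongly convex function and $h$. By Proposition~\ref{ref:bp}, $\mu_{s,y}=(T_y)_\#\gamma$ for a map $T_y$ with Lipschitz constant at most $e^{5/2}\sqrt s$.

Let $D=\dist(\cdot,S)$ and $g_\delta=f\min(1,D/\delta)$. A segment joining two points at which $f$ takes different values must meet $S$. Hence $g_\delta$ is $(1/\delta)$-Lipschitz. It is also locally constant on $\{D>\delta\}$. Proposition~\ref{ref:pisier}, applied to $g_\delta\circ T_y$, gives
\[
\int\Big|g_\delta-\int g_\delta\,d\mu_{s,y}\Big|\,d\mu_{s,y}
\le\sqrt{\frac\pi2}\,e^{5/2}\sqrt s\;\frac{\mu_{s,y}\{D\le\delta\}}{\delta}.
\]
Averaging over $y=Y_s$ and using the tube bound, we obtain
\[
\E\big|g_\delta(X)-\E[g_\delta(X)\mid Y_s]\big|\le16\,\Gamma\sqrt s=\epsilon/2.
\]
The tube bound also gives $\mu(S)=0$, so $g_\delta\to f$ in $L^1(\mu)$ as $\delta\downarrow0$. With $\varphi(y)=\int f\,d\mu_{s,y}\in[-1,1]$, it follows that $\E|f(X)-\varphi(Y_s)|\le\epsilon/2$. Define $F(x)=\E\,\varphi(x+\sqrt s\,G)$. Conditioning on $X$ and applying Jensen's inequality yields
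\begin{equation}\label{eq:smoothing}
\|f-F\|_{L^1(\mu)}\le\epsilon/2.
\end{equation}

\medskip\noindent\textbf{Step 2: polynomial approximation.}
For a multi-index $\mathbf a$ of order $n$,
\[
\partial^{\mathbf a}F(x)=s^{-n/2}\,\E\big[\varphi(x+\sqrt s\,G)\,\mathrm{He}_{\mathbf a}(G)\big],
\]
where $\mathrm{He}_{\mathbf a}$ is the Hermite polynomial. The functions $\mathrm{He}_{\mathbf a}/\sqrt{\mathbf a!}$ are orthonormal in $L^2(\gamma)$, so Bessel's inequality gives
\[
|\nabla^nF(x)|^2=\sum_{|\mathbf a|=n}\frac{n!}{\mathbf a!}\big(\partial^{\mathbf a}F(x)\big)^2\le\frac{n!}{s^n}.
\]
Let $\nu$ be the probability measure proportional to $e^{-V}dx$, and choose
\[
n=\Big\lceil\frac{L^2}{\alpha}+\log\frac2\epsilon\Big\rceil,\qquad
m=\Big\lceil\frac{e^2n}{\alpha s}\Big\rceil\ge n.
\]
By Lemma~\ref{lem:jackson}, some $q\in\mathcal P_m$ satisfies
\[
\|F-q\|_{L^2(\nu)}^2\le\binom{m+1}{n}^{-1}(\alpha s)^{-n}
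\le\Big(\frac{n}{(m+1)\alpha s}\Big)^n\le e^{-2n}.
\]

\medskip\noindent\textbf{Step 3: change of measure.}
Add a constant to $h$ so that $\int h\,d\nu=0$. Then $\int e^{-h}d\nu\ge1$ by Jensen's inequality, and $\int e^{-2h}d\nu\le e^{2L^2/\alpha}$ by Proposition~\ref{ref:be}. Hence $\|d\mu/d\nu\|_{L^2(\nu)}\le e^{L^2/\alpha}$, and the Cauchy--Schwarz inequality gives
\[
\|F-q\|_{L^1(\mu)}\le e^{L^2/\alpha-n}\le\epsilon/2.
\]
Together with \eqref{eq:smoothing}, this shows that $\|f-q\|_{L^1(\mu)}\le\epsilon$. The bound on $m$ follows from the choices of $s$ and $n$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:learn} and Corollary~\ref{cor:latent}}\label{app:learn}
\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Let $f\in\mathcal C_k$, let $p$ be an associated polynomial, and put $S=\Zp\cap\R^d$. Since $\dist(x,\Zp)\le\dist(x,S)$, Theorem~\ref{thm:smooth} gives the tube hypothesis of Proposition~\ref{prop:approx} with
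\[
\Gamma=e^{3/2}k(\sqrt\beta+L)\ge\sqrt\alpha+L.
\]
The proposition gives the stated degree. The learning guarantee follows from Proposition~\ref{ref:kkms}, where the dependence on $1/\epsilon$ is absorbed because $m\ge1/\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:latent}]
With $f$, $p$ and $S$ as above, the function $f\circ\Phi$ is locally constant outside the closed set $S'=\Phi^{-1}(S)$. Since $\Phi$ is $K$-Lipschitz, Corollary~\ref{cor:tube} gives
\[
\gamma\{\dist(\cdot,S')\le\delta\}\le\mu\{\dist(\cdot,S)\le K\delta\}\le\sqrt e\,kK\Lambda\,\delta.
\]
Apply Proposition~\ref{prop:approx} to $\gamma$, with $\alpha=1$, $L=0$ and $\Gamma=\max(1,\sqrt e\,kK\Lambda)$. Then apply Proposition~\ref{ref:kkms} to the examples $(\Phi^{-1}(x),b)$, whose marginal is $\gamma$.
\end{proof}

\section{Conclusion and open directions}\label{app:conclusion}
An upper bound on the Hessian of the potential is enough for the optimal Gaussian bound on the surface area of polynomial threshold functions. Under well-conditioned log-concave marginals, these concepts can therefore be learned agnostically with the best exponent known for Gaussian marginals. Three questions are not settled here.
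\begin{itemize}
\item \emph{General log-concave marginals.} By Remark~\ref{rem:ball}, tube bounds cannot be dimension-free for all log-concave measures. We do not know whether PTFs nevertheless have $L^1$ approximations of dimension-free degree in this generality.
\item \emph{The remaining factors in the exponent.} We have not determined the optimal dependence on $\kappa$ and $L$, and Theorem~\ref{thm:learn} exceeds the lower bound by a factor $\log(1/\epsilon)$.
\item \emph{Averaged smoothness.} The proof of Theorem~\ref{thm:general} uses the posterior covariance only through its pairing with the complex Hessian of $\log|p|$. It would be useful to replace Assumption~\ref{ass:cov} by a condition that holds only for typical observations.
\end{itemize}

\end{document}
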